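\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\hu}{{\hat{\mathbf{u}}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\rdot}{{r\wedge\cdot}}
\newcommand{\ang}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Verification Theorem for Time-Inconsistent Control of Volterra Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
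\maketitle

\begin{abstract}
In this paper, we give a short proof of the verification theorem of Han and Wong for equilibrium strategies under Volterra dynamics with regular or singular kernels. One identity shows that the derivative of the perturbed reward in the length of the perturbation is the expression maximized in the extended path-dependent Hamilton-Jacobi-Bellman equation. Like the original proof, ours quotes the functional It\^o formula of Viens and Zhang. We keep the original smoothness and well-posedness hypotheses and state two conditions that the original proof uses tacitly: the system holds on a region that admissible deviations do not leave, and the bounds on the running-reward functionals are integrable in the maturity. An example shows that the theorem fails if the system is imposed only on the support of the equilibrium state.
\end{abstract}

\section{Introduction}

Dynamic mean-variance portfolio selection is a standard example of time-inconsistency. A plan that is best today need not be best when it is reviewed tomorrow \citep{basak2010dynamic}. Following \citet{strotz1955myopia}, one treats the successive selves of the investor as players and seeks an equilibrium among them. For Markovian states, \citet{bjork2017time} show that a smooth solution of an extended Hamilton-Jacobi-Bellman (HJB) system produces such an equilibrium. Approaches through backward stochastic differential equations are developed by \citet{hernandez2023me} and \citet{possamai2026here}.

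Rough volatility \citep{gatheral2018volatility} leads to states of Volterra type, which in general are neither Markov processes nor semimartingales. \citet{viens2019martingale} attach a forward curve to the observed path and prove an It\^o formula for functionals of the resulting object. With this tool, \citet{han2021time} formulate an extended path-dependent HJB (PHJB) system and establish its verification theorem. Theirs is the only proof for Volterra states that we know. It derives a recursion for the reward and a square-integrability lemma, integrates the PHJB inequality along each perturbed trajectory, and matches the result with the recursion through a chain of $o(h)$ estimates.

We differentiate the perturbed reward instead. For diffusions this idea is known; see \citet[Proposition 3.6]{lindensjo2019regular}, \citet{he2021equilibrium}, and the survey of \citet[Theorem 1 and Section 2.5]{he2021who}. In that approach one first computes the derivative, and then relates it to the extended HJB equation by applying the generator to a representation of the value function. Our argument obtains the PHJB expression in one computation. It rests on three observations.
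\begin{itemize}
\item The functionals with frozen preferences and those with moving preferences agree at the starting point. If we subtract them before differentiating, the moving endpoint of the running-reward integral contributes nothing. The PHJB inequality is then used once, at one point.
\item All perturbation lengths can be read from a single trajectory. The coefficients are therefore evaluated on a fixed path, and their right-continuity in time is enough.
\item One telescoping series shows that the singular generator is bounded and right-continuous along this trajectory. The martingale property follows by domination. Dyadic estimates of this kind already appear in \citet{viens2019martingale} and \citet{han2021time}.
\end{itemize}

We cover the full reward functional and both types of kernel, under the smoothness and well-posedness hypotheses of \citet{han2021time}, and we use none of their lemmas. Their statement needs one correction. It imposes the system only on the support of the equilibrium state, whereas their proof also uses it at states reached by a deviation. Read literally, the statement is false. We therefore require the system on a region that deviations do not leave. The support does suffice if the functionals are defined off the support by their probabilistic formulas, and we prove that version too. We also make explicit the integrability in the maturity on which their use of Fubini's theorem relies.

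Section \ref{Sec:Formulation} sets up the problem and states the theorem. Section \ref{Sec:Example} illustrates the main identity and gives the counterexample. Section \ref{Sec:Con} concludes. Appendix \ref{Sec:Ito} records the functional It\^o formula, and Appendix \ref{Sec:Proofs} contains the proofs.

\section{Problem formulation}\label{Sec:Formulation}

\subsection{Volterra processes}

Fix $T>0$. Let $\Omega=C([0,T];\R^n)$ carry the supremum norm $\|\cdot\|$, and put $\Lambda=[0,T]\times\Omega$. All data are Borel. For a feedback strategy $\bu(r,\omega_\rdot)$ and $\varphi=\mu,\sigma$, write
\[
\varphi^\bu(\tau;r,\omega)\triangleq\varphi\big(\tau;r,\omega_\rdot,\bu(r,\omega_\rdot)\big).
\]
The state started from $(t,\omega)\in\Lambda$ equals $\omega$ on $[0,t]$ and solves
\begin{equation}\label{Eq:X}
X_\tau=\omega_\tau+\int_t^\tau\mu^\bu(\tau;r,X)\,dr+\int_t^\tau\sigma^\bu(\tau;r,X)\,dW_r,\qquad t\le\tau\le T,
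\end{equation}
where $W$ is a $d$-dimensional Brownian motion. The initial problem starts from $(0,x)$, with $x$ a constant path. We fix a Borel region $D\subset\Lambda$ of starting points that contains $(0,x)$, for instance $D=\Lambda$.

\begin{assumption}\label{Assum:SVIE}
For each $(t,\omega)\in D$ and each strategy considered below, including the perturbations $\bu_h$, equation \eqref{Eq:X} has a continuous weak solution that is unique in law, and $\|X\|$ has moments of all orders.
\end{assumption}

We write $\E^\bu_{t,\omega}$ for the corresponding expectation. For $s\in[t,T]$, let $Z_s$ be the path that equals $\omega$ on $[0,t]$ and satisfies
\begin{equation}\label{Eq:Z}
Z_s(\tau)=\omega_\tau+\int_t^{s\wedge\tau}\mu^\bu(\tau;r,X)\,dr+\int_t^{s\wedge\tau}\sigma^\bu(\tau;r,X)\,dW_r,\qquad t\le\tau\le T.
\end{equation}
This is the concatenated path $X\otimes_s\Theta^s$ of \citet{viens2019martingale}. Note that $Z_t=\omega$, $Z_T=X$, and $Z_s=X$ on $[0,s]$.

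\subsection{Equilibrium under time-inconsistent preferences}

Put $C^\bu(r,\omega,s,y)\triangleq C(s,y,r,\omega_\rdot,\bu(r,\omega_\rdot))$. The pair $(s,y)$ records the time and state of the self who evaluates the reward. The reward functional is
\begin{equation}\label{Eq:J}
J(t,\omega;\bu)\triangleq\E^\bu_{t,\omega}\Big[\int_t^TC^\bu(r,X,t,\omega_t)\,dr+F(t,\omega_t,X)\Big]+G\big(t,\omega_t,\E^\bu_{t,\omega}[X_T]\big).
\end{equation}
For fixed $(s,y)$, we assume that $F(s,y,\cdot)$ has polynomial growth and that $z\mapsto G(s,y,z)$ is $C^1$.

\begin{definition}\label{Def:U}
The admissible set $\cU$ is a fixed class of strategies $\bu$ with the following properties, where $\varphi=\mu^\bu,\sigma^\bu$ and the constants may depend on $\bu$.
\begin{enumerate}[label={(\arabic*).}]
\item Assumption \ref{Assum:SVIE} holds.
\item $\varphi(\tau;r,\omega)$ is right-continuous in $r\in[0,\tau)$ and differentiable in $\tau$. In the \emph{regular} case, $|\varphi|+|\partial_\tau\varphi|\le K(1+\|\omega\|^m)$ for $r\le\tau$. In the \emph{singular} case, for some $H\in(0,1/2)$ and all $r<\tau$,
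\begin{equation}\label{Eq:Kernel}
|\varphi(\tau;r,\omega)|+(\tau-r)|\partial_\tau\varphi(\tau;r,\omega)|\le K(1+\|\omega\|^m)(\tau-r)^{H-1/2}.
\end{equation}
\item For fixed $(s,y)$, $C^\bu(r,\omega,s,y)$ is continuous in $r$ and has polynomial growth in $\omega$, uniformly in $r$.
\end{enumerate}
\end{definition}

The admissible set of \citet{han2021time} is such a class. We do not need its further requirements, such as continuity of the coefficients in $\omega$.

Given $\hu,\bu\in\cU$ and $0<h<T-t$, let $\bu_h$ equal $\bu$ on $[t,t+h)$ and $\hu$ on $[t+h,T]$. Let $\tilde\Lambda(\hu,t)\subset\Omega$ be the support of the law of $Z_t$ when the state starts from $(0,x)$ and follows $\hu$.

\begin{definition}\label{Def:Eq}
A strategy $\hu\in\cU$ is an equilibrium if, for all $t<T$, $\omega\in\tilde\Lambda(\hu,t)$ and $\bu\in\cU$,
\[
\liminf_{h\downarrow0}\frac{J(t,\omega;\hu)-J(t,\omega;\bu_h)}{h}\ge0.
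\]
Its value function is $J(\cdot,\cdot\,;\hu)$.
\end{definition}

The perturbed state has the usual flow property.

\begin{lemma}\label{Lem:Paste}
Let $(t,\omega)\in D$, and suppose that $(t+h,Z_{t+h})\in D$ almost surely under $\bu$. Then, for every Borel function $\xi$ of polynomial growth,
\[
\E^{\bu_h}_{t,\omega}[\xi(X)]=\E^\bu_{t,\omega}\big[\E^\hu_{t+h,Z_{t+h}}[\xi(X)]\big].
\]
\end{lemma}

\subsection{Extended path-dependent HJB equation}

We call a functional \emph{smooth} if it belongs to $C^{1,2}_+$ in the regular case, or to $C^{1,2}_{+,\alpha}$ with $\beta\triangleq\alpha+H-1/2>0$ in the singular case. Appendix \ref{Sec:Ito} defines these vector spaces, the growth constants $(C_0,m)$ of a smooth functional $\phi$, and the generator
\begin{equation}\label{Eq:A}
\bA^\bu\phi(t,\omega)\triangleq\partial_t\phi(t,\omega)+\ang{\partial_\omega\phi(t,\omega),\mu^{t,\bu}}+\tfrac12\ang{\partial^2_{\omega\omega}\phi(t,\omega),(\sigma^{t,\bu},\sigma^{t,\bu})},
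\end{equation}
where $\varphi^{t,\bu}=\varphi^\bu(\cdot\,;t,\omega)$.

The unknowns of the system are $V$, an $\R^n$-valued functional $g$, and the families $f^{s,y}$ and $c^{s,y,r}$, in which the preferences $(s,y)$ are frozen. The functionals with moving preferences are
\[
f(t,\omega)\triangleq f^{t,\omega_t}(t,\omega),\qquad c^r(t,\omega)\triangleq c^{t,\omega_t,r}(t,\omega),\qquad(G\diamond g)(t,\omega)\triangleq G(t,\omega_t,g(t,\omega)).
\]
The generator never acts on superscripts. With $y=\omega_t$ and all functionals evaluated at $(t,\omega)$, set
\begin{align}
\cH^\bu(t,\omega)\triangleq{}&C^\bu(t,\omega,t,y)+\bA^\bu\big(V-f-G\diamond g+f^{t,y}\big)\nonumber\\
&+\int_t^T\bA^\bu\big(c^{t,y,r}-c^r\big)\,dr+\partial_zG(t,y,g)\cdot\bA^\bu g.\label{Eq:H}
\end{align}
Up to the order of its terms, this is the expression maximized in \citet{han2021time}.

\begin{definition}\label{Def:PHJB}
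The extended PHJB system on $D$ consists of the following equations, for all $s,y,r$. The equations on the left hold at the points of $D$ before the respective terminal time, and those on the right hold at the points of $D$ at that time:
\begin{align}
\sup_{\bu\in\cU}\cH^\bu=\cH^\hu&=0,&V(T,\omega)&=F(T,\omega_T,\omega)+G(T,\omega_T,\omega_T),\label{Eq:V}\\
\bA^\hu f^{s,y}&=0,&f^{s,y}(T,\omega)&=F(s,y,\omega),\label{Eq:f}\\
\bA^\hu g&=0,&g(T,\omega)&=\omega_T,\label{Eq:g}\\
\bA^\hu c^{s,y,r}&=0,&c^{s,y,r}(r,\omega)&=C^\hu(r,\omega,s,y).\label{Eq:c}
\end{align}
\end{definition}

The intended probabilistic meaning of a solution is
\begin{equation}\label{Eq:Rep}
\begin{aligned}
f^{s,y}(t,\omega)&=\E^\hu_{t,\omega}[F(s,y,X)],&\qquad g(t,\omega)&=\E^\hu_{t,\omega}[X_T],\\
c^{s,y,r}(t,\omega)&=\E^\hu_{t,\omega}[C^\hu(r,X,s,y)],&V(t,\omega)&=J(t,\omega;\hu).
\end{aligned}
\end{equation}
The next assumption is the regularity hypothesis of \citet{han2021time}. The one after it spells out what their proof uses tacitly.

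\begin{assumption}\label{Assum:Smooth}
$V$, $f$, $g$, $G\diamond g$ and each $f^{s,y}$ are smooth on $\Lambda$. Each $c^r$ and each $c^{s,y,r}$ is smooth on $[0,r]\times\Omega$.
\end{assumption}

\begin{assumption}\label{Assum:Tacit}
\leavevmode
\begin{enumerate}[label={(\arabic*).}]
\item $D$ contains $\{t\}\times\tilde\Lambda(\hu,t)$ for every $t$. For $(t,\omega)\in D$, $\bu\in\cU$ and $s\in[t,T]$, we have $(s,Z_s)\in D$ almost surely.
\item For fixed $(s,y)$, the functionals $c^r$ and $c^{s,y,r}$ are jointly Borel in $(r,t,\omega)$. They have growth constants $(C_0(r),m)$ with $\int_0^TC_0(r)\,dr<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (1) is automatic for $D=\Lambda$. It also allows $D$ to consist of the supports alone, provided that admissible trajectories stay in them. The original proof uses it when it replaces the continuation reward at the perturbed state by $V$. Condition (2) justifies the applications of Fubini's theorem in that proof. In the diffusion setting, \citet[Assumption 2]{he2021who} require bounds on $c^{s,y,r}$ that are uniform in $r$.
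\end{remark}

Smoothness enters only through the following form of Dynkin's formula.

\begin{lemma}\label{Lem:Dynkin}
Fix $(t,\omega)\in D$, $\bu\in\cU$ and $m$, and write $\E=\E^\bu_{t,\omega}$. There is an integrable random variable $\Xi$ such that, for every $r\in(t,T]$ and every smooth $\phi$ on $[0,r]\times\Omega$ with growth constants $(C_0,m)$,
\begin{gather}
|\phi(s,Z_s)-\phi(t,\omega)|+|\bA^\bu\phi(s,Z_s)|\le C_0\Xi,\qquad t\le s<r,\label{Eq:Bound}\\
\E[\phi(s,Z_s)]=\phi(t,\omega)+\int_t^s\E[\bA^\bu\phi(v,Z_v)]\,dv,\qquad t\le s\le r,\label{Eq:Dynkin}\\
\lim_{h\downarrow0}\frac{\E[\phi(t+h,Z_{t+h})]-\phi(t,\omega)}{h}=\bA^\bu\phi(t,\omega).\label{Eq:Deriv}
\end{gather}
\end{lemma}

We now state the theorem. Its proof has two steps. Integrating the system under $\hu$ gives \eqref{Eq:Rep}. We then use \eqref{Eq:Rep} to write $J(t,\omega;\bu_h)$ as a sum of four terms, whose derivatives at $h=0$ are the four terms of \eqref{Eq:H}.

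\begin{theorem}[Verification theorem]\label{Thm:Main}
Let $\hu\in\cU$, and let Assumptions \ref{Assum:SVIE}, \ref{Assum:Smooth} and \ref{Assum:Tacit} hold. If the system \eqref{Eq:V}--\eqref{Eq:c} holds on $D$, then $\hu$ is an equilibrium and $V$ is its value function. More precisely, \eqref{Eq:Rep} holds on $D$, and
\begin{equation}\label{Eq:Main}
\lim_{h\downarrow0}\frac{J(t,\omega;\bu_h)-J(t,\omega;\hu)}{h}=\cH^\bu(t,\omega),\qquad(t,\omega)\in D,\quad t<T,\quad\bu\in\cU.
\end{equation}
The same conclusions hold if the functionals are instead defined on $D$ by \eqref{Eq:Rep} and equation \eqref{Eq:V} is imposed only on the supports $\tilde\Lambda(\hu,t)$.
\end{theorem}

\section{Examples}\label{Sec:Example}

\subsection{The mean-variance objective}

Let wealth be the first coordinate of the state, and take $C=0$, $F=\omega^1_T-\frac\gamma2(\omega^1_T)^2$ and $G=\frac\gamma2(z^1)^2$. Under the hypotheses of Theorem \ref{Thm:Main}, the four-term identity \eqref{Eq:Key} becomes
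\[
J(t,\omega;\bu_h)=\E^\bu_{t,\omega}\big[V(t+h,Z_{t+h})\big]-\frac\gamma2\operatorname{Var}^\bu_{t,\omega}\big[g^1(t+h,Z_{t+h})\big].
\]
In this case the proof amounts to differentiating the law of total variance, which is also the starting point of \citet{basak2010dynamic}.

\subsection{The system on the support alone is not sufficient}

Take $n=1$, $T=1$, $x=0$, and
\[
\mu(\tau;r,\omega,u)=(1-2r)^+u,\qquad\sigma=C=G=0,\qquad F(s,y,\omega)=\omega_1.
\]
Constant strategies are admissible, also in the sense of \citet{han2021time}. For $\hu=0$, every support consists of the zero path. Put
\[
f^{s,y}(t,\omega)=g(t,\omega)=\omega_1,\qquad c^{s,y,r}=0,\qquad V(t,\omega)=a(t)\omega_1,\qquad a(t)=\big((2t-1)^+\big)^2.
\]
These functionals are smooth. Equations \eqref{Eq:f}--\eqref{Eq:c} and the terminal condition for $V$ hold everywhere. Since $a(t)(1-2t)^+=0$, we have $\cH^\bu(t,\omega)=a'(t)\omega_1$ for every $\bu$, and this vanishes at the zero path. Hence the whole system holds on the supports, and $\hu$ attains the supremum there. However, for $\bu=1$ and $h\le1/2$,
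\[
J(0,0;\bu_h)-J(0,0;\hu)=h-h^2,
\]
so $\hu$ is not an equilibrium. The invariance in Assumption \ref{Assum:Tacit}(1) therefore cannot be omitted.

\section{Concluding remarks}\label{Sec:Con}

Under the hypotheses of Theorem \ref{Thm:Main}, the expression in the extended PHJB equation is exactly the marginal gain from a short deviation. We have kept the function spaces of the original theorem. They are restrictive in the singular case, where even $\phi(t,\omega)=\omega_T$ violates \eqref{Eq:Diag} as $t\uparrow T$. The proof of the theorem applies unchanged to any vector space of functionals for which Lemma \ref{Lem:Dynkin} holds. We do not address the existence of solutions to the system.

\appendix

\section{Brief summary of the functional It\^o calculus}\label{Sec:Ito}

The definitions below are those of \citet[Section 3]{viens2019martingale}. Let $\bar\Lambda$ consist of the pairs $(s,\zeta)$ such that $\zeta$ is c\`adl\`ag on $[0,T]$ and its restriction to $[s,T]$ is continuous, with distance $|s-s'|+\|\zeta-\zeta'\|$. The derivative $\partial_t\phi$ is the right derivative in time with the path held fixed. The linear form $\partial_\omega\phi(s,\zeta)$ is the Fr\'echet derivative at $0$ of $\eta\mapsto\phi(s,\zeta+\eta\id_{[s,T]})$ on $C([s,T];\R^n)$. Differentiating $\ang{\partial_\omega\phi,\eta}$ in the same way gives the bilinear form $\partial^2_{\omega\omega}\phi$. Directions are always restricted to $[s,T]$. Matrix directions are treated column by column, with a sum over columns in \eqref{Eq:A}.

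For constants $(C_0,m)$ and a bounded modulus of continuity $\varrho$, put
\[
w=C_0(1+\|\zeta\|^m),\qquad w'=(1+\|\zeta\|^m+\|\zeta'\|^m)\,\varrho(\|\zeta-\zeta'\|).
\]

\begin{definition}
A functional $\phi$ is in $C^{1,2}_+$ if it has a continuous extension to $\bar\Lambda$ whose three derivatives exist, are continuous in $(s,\zeta)$ for fixed directions in $\Omega$, and satisfy
\begin{equation}\label{Eq:Growth}
|\partial_t\phi|\le w,\qquad|\ang{\partial_\omega\phi,\eta}|\le w\|\eta\|,\qquad|\ang{\partial^2_{\omega\omega}\phi,(\eta_1,\eta_2)}|\le w\|\eta_1\|\|\eta_2\|,
\end{equation}
as well as $|\ang{\partial^2_{\omega\omega}\phi(s,\zeta)-\partial^2_{\omega\omega}\phi(s,\zeta'),(\eta,\eta)}|\le w'\|\eta\|^2$.

It is in $C^{1,2}_{+,\alpha}$, where $\alpha\in(0,1)$, if in addition, for directions supported in $[s,s+\delta]$,
\begin{equation}\label{Eq:Diag}
|\ang{\partial_\omega\phi,\eta}|\le w\|\eta\|\delta^\alpha,\qquad|\ang{\partial^2_{\omega\omega}\phi,(\eta_1,\eta_2)}|\le w\,\big\||\eta_1||\eta_2|\big\|\,\delta^{2\alpha},
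\end{equation}
and the increments of these two derivatives between $\zeta$ and $\zeta'$ obey \eqref{Eq:Diag} with $w'$ in place of $w$. On $[0,r]\times\Omega$, the definitions are the same with $s\le r$.
\end{definition}

In the singular case, the spatial terms of $\bA^\bu\phi(s,\zeta)$ are the limits as $\delta\downarrow0$ of the terms obtained with the truncated directions $\tau\mapsto\varphi^\bu(\tau\vee(s+\delta);s,\zeta)$. The same convention applies to the stochastic integrand below.

\begin{theorem}[{\citealp[Theorems 3.10 and 3.17]{viens2019martingale}}]\label{Thm:Ito}
Let $X$ be a weak solution of \eqref{Eq:X} from $(0,x)$ such that $\|X\|$ has moments of all orders. Let the coefficients satisfy Definition \ref{Def:U}(2), and let $\phi$ be smooth on $\Lambda$. Then the limits above exist, and
\[
d\phi(s,Z_s)=\bA^\bu\phi(s,Z_s)\,ds+\ang{\partial_\omega\phi(s,Z_s),\sigma^\bu(\cdot\,;s,X)}\,dW_s.
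\]
\end{theorem}

The formula also holds from any $(t,\omega)\in D$. To see this, apply it to $\phi(\cdot,\omega+\cdot)$ and $X-\omega$, which starts from $(0,0)$ and has coefficients $\id_{\{r\ge t\}}\varphi^\bu(\tau;r,\omega+\cdot)$. If $\phi$ is smooth only on $[0,r]\times\Omega$, multiplying it by a smooth cutoff in time gives the formula for $s<r$.

\section{Proofs of results}\label{Sec:Proofs}

\subsection{Proof of Lemma \ref{Lem:Paste}}

\begin{proof}
We use the standard concatenation of weak solutions \citep[cf.][Section 6.1]{stroock1979multi}. Put $b=t+h$. Consider the pairs $(\zeta,Q)$ such that $Q$ is the law of a solution $(X',W')$ from $(b,\zeta)$ under $\hu$. They form a Borel set, because the Brownian property and the equation at rational times are countably many Borel conditions. By the Jankov--von Neumann selection theorem \citep[Theorem 18.1]{kechris1995classical}, we may choose $Q=Q_\zeta$ universally measurably for $(b,\zeta)\in D$.

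Run a solution under $\bu$ until time $b$, draw $(X',W')$ from $Q_{Z_b}$, and continue $W$ with the increments of $W'$. Then $X'=X$ on $[0,b]$. Substituting \eqref{Eq:Z} for $Z_b$ in the equation of $X'$ shows that $X'$ solves \eqref{Eq:X} under $\bu_h$. Uniqueness in law gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:Dynkin}}

\begin{proof}
Regular coefficients also satisfy \eqref{Eq:Kernel}, with any $H\in(0,1/2)$. Both $\int_0^\varepsilon v^{2H-1}dv$ and $\int_0^\infty(v^{H-1/2}-(v+\varepsilon)^{H-1/2})^2dv$ are constant multiples of $\varepsilon^{2H}$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities therefore give, for all $p\ge2$,
\[
\E\big|(Z_s-\omega)(\tau)-(Z_{s'}-\omega)(\tau')\big|^p\le K_p\big(|s-s'|+|\tau-\tau'|\big)^{pH}.
\]
By Kolmogorov's criterion, $s\mapsto Z_s\in\Omega$ has a continuous version, and $Z^*=\sup_s\|Z_s\|$ has moments of all orders. Below, $\Xi$ denotes a variable $K(1+Z^*)^p$, where $K$ and $p$ may change from line to line but do not depend on $\phi$, $r$ or $C_0$. Integrating \eqref{Eq:Growth} from $(t,\omega)$ to $(t,Z_s)$, and then to $(s,Z_s)$, bounds the first term of \eqref{Eq:Bound}.

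We next show that
\begin{equation}\label{Eq:Claim}
|\bA^\bu\phi(s,Z_s)|\le C_0\Xi,\qquad\lim_{s\downarrow t}\bA^\bu\phi(s,Z_s)=\bA^\bu\phi(t,\omega).
\end{equation}
Since $Z_s=X$ on $[0,s]$, the coefficients may be evaluated on the fixed path $X$. Let $A^\theta_s$ be the right side of \eqref{Eq:A} at $(s,Z_s)$, with the directions
\[
\varphi^\theta_s(\tau)=\varphi^\bu\big(\tau\vee(s+\theta(T-s));s,X\big),\qquad\varphi=\mu,\sigma.
\]
Here $\theta=0$ in the regular case and $\theta\in(0,1]$ in the singular case. As $s\downarrow t$ with $\theta$ fixed, Definition \ref{Def:U}(2) shows that these directions are equi-Lipschitz in $\tau$ and converge to $\varphi^\theta_t$ pointwise on $(t,T]$, hence uniformly. By \eqref{Eq:Growth} and the continuity of the derivatives of $\phi$, it follows that $A^\theta_s\to A^\theta_t$. Together with \eqref{Eq:Growth}, this proves \eqref{Eq:Claim} in the regular case.

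In the singular case, directions $\eta_i$ supported in $[s,s+\varepsilon_i]$ satisfy
\begin{equation}\label{Eq:Product}
|\ang{\partial^2_{\omega\omega}\phi,(\eta_1,\eta_2)}|\le4w\|\eta_1\|\|\eta_2\|\varepsilon_1^\alpha\varepsilon_2^\alpha,
\end{equation}
which is the form of the bound adopted by \citet{bonesini2023rough}. Indeed, suppose that $\varepsilon_1\le\varepsilon_2$, and take a continuous cutoff $0\le\chi\le1$ equal to $1$ up to $s+\varepsilon_1$ and to $0$ after $s+2\varepsilon_1$. By \eqref{Eq:Diag} with $\delta=T-s$, we may replace $\eta_2$ by $\chi\eta_2$. Then \eqref{Eq:Diag} with $\delta=2\varepsilon_1$ gives \eqref{Eq:Product}.

Now put $\delta_j=2^{-j}(T-s)$, and define $e_0,e_1,\dots$ by $\varphi^{2^{-j}}_s=e_0+\dots+e_j$. The direction $e_j$ is supported in $[s,s+2\delta_j]$, and $\|e_j\|\le\Xi\delta_j^{H-1/2}$ by \eqref{Eq:Kernel}. Hence, at $(s,Z_s)$,
\[
|\ang{\partial_\omega\phi,e_j}|\le C_0\Xi\,2^{-j\beta},\qquad|\ang{\partial^2_{\omega\omega}\phi,(e_i,e_j)}|\le C_0\Xi\,2^{-(i+j)\beta}.
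\]
Summing shows that $A^{2^{-j}}_s$ is bounded by $C_0\Xi$ and converges to $\bA^\bu\phi(s,Z_s)$ uniformly in $s$. Uniform limits preserve right-continuity, so \eqref{Eq:Claim} holds. This also completes \eqref{Eq:Bound}.

By Theorem \ref{Thm:Ito}, $\phi(s,Z_s)-\phi(t,\omega)-\int_t^s\bA^\bu\phi(v,Z_v)\,dv$ is a local martingale on $[t,r)$. It is dominated by $(1+T)C_0\Xi$, so it has mean zero. This gives \eqref{Eq:Dynkin} for $s<r$. Dominated convergence gives the case $s=r$ and, with \eqref{Eq:Claim}, the limit \eqref{Eq:Deriv}.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}

\begin{proof}
Put $U=V-f-G\diamond g$, and fix $(t,\omega)\in D$.

\emph{Step 1: the value function.} Write $\hat\E=\E^\hu_{t,\omega}$. The state stays in $D$, so \eqref{Eq:Dynkin} and \eqref{Eq:f}--\eqref{Eq:c} give the formulas for $f^{s,y}$, $g$ and $c^{s,y,r}$ in \eqref{Eq:Rep}. Given these, the formula for $V$ is equivalent to
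\begin{equation}\label{Eq:U}
U(t,\omega)=\int_t^Tc^r(t,\omega)\,dr.
\end{equation}
By \eqref{Eq:f}--\eqref{Eq:c}, equation \eqref{Eq:V} at $\hu$ says that, on $D$,
\[
\bA^\hu U(s,\cdot)+c^s(s,\cdot)=\int_s^T\bA^\hu c^r(s,\cdot)\,dr,\qquad U(T,\cdot)=0.
\]
Evaluate this at $Z_s$, take expectations, and integrate over $s\in[t,T]$. Fubini's theorem applies by \eqref{Eq:Bound} and Assumption \ref{Assum:Tacit}(2), and the equation itself shows that $c^s(s,Z_s)$ is integrable. Using \eqref{Eq:Dynkin} on both sides, we get
\[
-U(t,\omega)+\int_t^T\hat\E[c^s(s,Z_s)]\,ds=\int_t^T\Big(\hat\E[c^r(r,Z_r)]-c^r(t,\omega)\Big)dr.
\]
This is \eqref{Eq:U}, so \eqref{Eq:Rep} holds on $D$.

\emph{Step 2: the derivative.} Let $t<T$ and $\bu\in\cU$, and write $y=\omega_t$ and $\E=\E^\bu_{t,\omega}$. Lemma \ref{Lem:Paste} and \eqref{Eq:Rep} at the point $P_h=(t+h,Z_{t+h})\in D$ give
\[
J(t,\omega;\bu_h)=\E\Big[\int_t^{t+h}C^\bu(r,X,t,y)\,dr+f^{t,y}(P_h)+\int_{t+h}^Tc^{t,y,r}(P_h)\,dr\Big]+G\big(t,y,\E[g(P_h)]\big).
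\]
Inside the expectation, add $U(P_h)-\int_{t+h}^Tc^r(P_h)\,dr$, which is zero by \eqref{Eq:U}. Put $q^r=c^{t,y,r}-c^r$. Then $q^r(t,\omega)=0$, so \eqref{Eq:Bound} allows us to exchange $\E$ with the integral of $q^r$. We obtain
\begin{align}
J(t,\omega;\bu_h)={}&\E\Big[\int_t^{t+h}C^\bu(r,X,t,y)\,dr\Big]+\E\big[(U+f^{t,y})(P_h)\big]\nonumber\\
&+\int_{t+h}^T\E[q^r(P_h)]\,dr+G\big(t,y,\E[g(P_h)]\big).\label{Eq:Key}
\end{align}
This is a compact form of the reward recursion in \citet{bjork2017time} and \citet{han2021time}.

At $h=0$, the right side of \eqref{Eq:Key} equals $V(t,\omega)=J(t,\omega;\hu)$. Each of its four terms has the corresponding term of \eqref{Eq:H} as its right derivative there. For the first term, this follows from Definition \ref{Def:U}(3) and dominated convergence. For the second and fourth, it follows from \eqref{Eq:Deriv} and the chain rule. For the third, $q^r(t,\omega)=0$ and Lemma \ref{Lem:Dynkin} give
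\[
\id_{\{r>t+h\}}\,h^{-1}\E[q^r(P_h)]\longrightarrow\bA^\bu q^r(t,\omega),\qquad r>t,
\]
with the integrable bound $2C_0(r)\E[\Xi]$. This proves \eqref{Eq:Main}. Since $\cH^\bu\le0$ on the supports, $\hu$ is an equilibrium.

Step 2 used the system only through \eqref{Eq:Rep} and this last inequality. The final assertion of the theorem follows.
\end{proof}

\end{document}
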